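\documentclass[12pt]{article}
\usepackage{amsmath,amssymb,mathrsfs}
\usepackage[authoryear,round]{natbib}
\newcommand{\noi}{\noindent}
\newcommand{\R}{\mathbb{R}}
\newcommand{\cL}{\mathcal{L}}
\newcommand{\cO}{\mathcal{O}}

\begin{document}
\title{A short proof of the viscosity property for optimal
pairs trading with proportional transaction costs}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\noi {\bf Abstract}:
Xing (2019) formulated pairs trading with proportional transaction costs
as a singular control problem, and stated that its value function is the
unique bounded viscosity solution of a variational inequality. We give a
short proof that the value function is a viscosity solution, for every
nondecreasing utility and with no bound on the trading strategies. The
proof needs no optimal strategy, no measurable selection, and no It\^o
formula for the controlled process. The uniqueness assertion is false as
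stated. We give a counterexample, and show that the comparison theorem
behind it holds exactly when a condition at large negative wealth is added.
For a nonconstant concave utility that is bounded above, and imperfectly
correlated noises, we also prove that the value function is continuous. It
is then the only solution that attains the terminal data continuously and
differs from it by a bounded function.

\bigskip
\noi {\bf Keywords:} Comparison principle, pairs trading, singular control,
transaction costs, viscosity solutions.

\section{Introduction}

A pairs trader takes opposite positions in two stocks that tend to move
together, and gains when the gap between them closes.
\cite{Gatev} measured the returns of such rules, and \cite{Elliott}
described the gap by a mean-reverting process. Later authors turned the
choice of a rule into a control problem. \cite{Mud} optimize the size of the
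position when trading is free, while \cite{NgoPham} optimize the timing of
costly trades of a fixed size. \cite{Xing} optimizes both under proportional
costs. The main result of that paper has two parts: the value function is a
viscosity solution of a variational inequality (Theorem 1 there), and a
comparison principle makes it the only bounded one (Theorem 2 there).

The proof of the first part follows \cite{DPZ}. It takes for granted an
optimal strategy and the dynamic programming principle, rules out initial
jumps by a separate lemma, and applies It\^o's formula along the optimal
trajectory. Two general methods avoid these assumptions. The weak dynamic
programming principle of \cite{BT}, applied to singular control by
\cite{SongZhu}, uses a covering argument. It requires the payoff of each
fixed strategy to be lower semicontinuous in the initial state, which fails
here for exponential utility (see Section 2.3). The stochastic Perron method,
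applied to transaction costs by \cite{BZ}, constructs two envelopes and
reaches the value function only through a comparison theorem.

Our proof replaces this machinery with two observations. First, the investor
does not move prices. The effect of all trading in a small neighborhood can
therefore be estimated by one use of the mean value theorem, and stochastic
calculus is needed only for the trajectory without trading. Second, a strategy
designed for one state can be imitated exactly at an earlier time and at
another price level, provided the spread is the same. Since the spread is
one-dimensional, the investor can wait until it hits a grid and then choose
among finitely many strategies. No regularity of the value function or of
the payoffs is required. We borrow the device of splitting a large jump in two,
which appears in \cite{BZ}, and the usual conditioning argument, which is
examined in detail by \cite{CTT}.

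The second part is stated without proof in the arXiv version of \cite{Xing},
to which all our references are made. It cannot be proved, because
$T-t$ and $0$ are bounded solutions with the same terminal values.
(For other failures of uniqueness under gradient constraints, see \cite{ABW}.)
We supply the missing hypothesis, which is necessary as well as sufficient.
The proof uses the known method of adding a strict supersolution, as in
\cite{KK} and \cite{BZ}. For concave utilities bounded above and imperfectly
correlated noises, it gives uniqueness among solutions that attain the terminal
data and lie at bounded distance from the value function.

Section 2 describes the model and states the theorems. Section 3 comments on
their scope. All proofs are in the appendix.

\section{The pairs trading problem and its value function}

\subsection{Model specification}

Let $p(t)$ and $q(t)$ be the prices of stocks $P$ and $Q$, and let
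$x(t)=\log (q(t)/p(t))$ be their spread. As in \cite{Xing},
\begin{equation}\label{prices}
dp=\mu p\,dt+\sigma p\,dB,\qquad dx=\kappa(\theta-x)\,dt+\nu\,dW,
\end{equation}
where $\sigma,\kappa,\nu>0$ and the Brownian motions $B,W$ have correlation
$\rho\in[-1,1]$. One unit of the pair is long one share of $P$ and short one
share of $Q$. It is sold for $A_+$ and bought for $A_-$, where
$$
A_+=(b_p-a_qe^x)p\;<\;A_-=(a_p-b_qe^x)p,\qquad 0<b_p,b_q<1<a_p,a_q .
$$
If $L$ and $M$ count the units bought and sold, the position $y$ and the
bank account $g$ satisfy
\begin{equation}\label{portfolio}
dy=dL-dM,\qquad dg=rg\,dt-A_-\,dL+A_+\,dM .
\end{equation}
Closing a position $y$ brings in $J(p,x,y)=\min\{A_+y,A_-y\}$.

The state is $X=(t,p,x,y,g)\in\cO=[0,T]\times(0,\infty)\times\R^3$.
A {\it strategy} from $X$ is any pair $(L,M)$ of finite, nondecreasing,
right-continuous processes on $[t,T]$, with $L(t-)=M(t-)=0$, that are
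non-anticipating measurable functionals of the increments of $(B,W)$ after
time $t$. Given a nondecreasing utility $U:\R\to\R$, the payoff and the value
function are
\begin{equation}\label{value}
\Pi=U\big(g(T)+J(p(T),x(T),y(T))\big),\qquad V(X)=\sup_{(L,M)}E\,\Pi ,
\end{equation}
where $E\,\Pi=-\infty$ if the negative part of $\Pi$ is not integrable.
Immediate liquidation shows that $V$ is locally bounded below.
We allow $V=+\infty$.

\subsection{The Hamilton-Jacobi-Bellman equation and its viscosity solutions}

Buying, selling and waiting correspond to the operators
$$
\cL_b=\partial_y-A_-\partial_g,\qquad \cL_s=\partial_y-A_+\partial_g,
$$
$$
\cL_o=\partial_t+\kappa(\theta-x)\partial_x+\mu p\,\partial_p+rg\,\partial_g
+\tfrac12\nu^2\partial_{xx}+\rho\nu\sigma p\,\partial_{px}
+\tfrac12\sigma^2p^2\partial_{pp},
$$
and the variational inequality is
\begin{equation}\label{hjb}
F[V]:=\min\{-\cL_bV,\ \cL_sV,\ -\cL_oV\}=0 .
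\end{equation}

Write $w^*$ and $w_*$ for the upper and lower semicontinuous envelopes of a
function $w$ on $\cO$. We call $w$ a {\it viscosity subsolution} if
$F[\phi](X_0)\le0$ whenever $\phi\in C^2$ and $w^*-\phi$ has a finite local
maximum at a point $X_0$ with $t_0<T$. It is a {\it supersolution} if
$F[\phi](X_0)\ge 0$ at every finite local minimum of $w_*-\phi$ with $t_0<T$,
and a {\it solution} if it is both. Extrema and balls are taken relative to
$\cO$, so both inequalities are required at $t=0$ as well. At $t=T$ the
terminal condition takes the place of the equation.

\medskip
{\bf Theorem 1}. For every nondecreasing $U:\R\to\R$, the value function $V$
is a viscosity solution of \eqref{hjb}, and $V=U(g+J)$ at $t=T$.
\medskip

This contains Theorem 1 of \cite{Xing}, where $U$ is also concave. That paper
tests $V$ itself, but a finite local maximum of $V-\phi$ is also one of
$V^*-\phi$, and likewise for minima. Its word ``constrained'' adds no further
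condition, because $\cO$ has no lateral boundary.

Theorem 2 of \cite{Xing} asserts that a bounded subsolution $u$ lies below
any supersolution $v$ that is bounded below, provided $u\le v$ at $t=T$. Take
\begin{equation}\label{counter}
u=T-t,\qquad v=0 .
\end{equation}
A test function touching either one has $\phi_y=\phi_g=0$ at the contact
point, so $\cL_b\phi=\cL_s\phi=0$ there. If it touches from below, then also
$\cL_o\phi\le0$. Thus $u$ and $v$ are bounded solutions that agree at $t=T$,
and yet $u>v$ for $t<T$. Moreover, $V$ is not bounded when $U$ is concave and
nonconstant, since then $U(-\infty)=-\infty$.

What is missing is a condition at large negative wealth. Put
$$
S=\tfrac12(A_-+A_+),\qquad D=\tfrac12(A_--A_+)>0,\qquad
\ell_\alpha=g+Sy-\alpha D|y| .
$$
Thus $\ell_1=g+J$ is the liquidation value, and $\ell_\alpha$ is what it
would be if only a fraction $\alpha$ of the cost $D$ were charged.

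\medskip
{\bf Theorem 2}. Let $u$ be an upper semicontinuous subsolution and $v$ a
lower semicontinuous supersolution of \eqref{hjb}, both real-valued. Suppose
that $u-v$ is bounded above and that $u\le v$ at $t=T$. Then $u\le v$ on
$\cO$ if and only if
\begin{equation}\label{ruin}
\limsup_{\ell_{1/2}\to-\infty}(u-v)\le0,\quad
\mbox{uniformly for $(t,p,x)$ in compact sets.}
\end{equation}

Apart from \eqref{ruin}, these hypotheses are weaker than those in
\cite{Xing}. In particular $u$ and $v$ may be unbounded.

\subsection{Uniqueness for exponential and other utilities bounded above}

The computations in \cite{Xing} use $U(z)=1-e^{-\gamma z}$. A lognormal
variable has no exponential moments, so for this utility the strategy of never
trading has expected payoff $-\infty$ whenever $y\ne0$ and $t<T$. Its payoff
is finite when $y=0$. Individual payoffs are therefore not lower
semicontinuous. The value function behaves better.

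\medskip
{\bf Theorem 3}. Let $U$ be concave, nondecreasing, nonconstant and bounded
above, and let $|\rho|<1$. Then $V$ is continuous on $\cO$. If $w$ is a
viscosity solution of \eqref{hjb} such that $w^*=w_*=U(g+J)$ at $t=T$ and
$w-V$ is bounded, then $w=V$.

\section{Concluding remark}

The proof of Theorem 1 uses the strong Markov property of Brownian motion,
Dynkin's formula for \eqref{prices}, and the mean value theorem. It does not
depend on Theorems 2 and 3. Its supersolution half does rely on the form of the
model: the dynamics are homogeneous in time and in $p$, and the remaining
factor $x$ is one-dimensional.

Theorems 2 and 3 replace the uniqueness statement refuted by \eqref{counter}.
We make no claim about solutions at unbounded distance from $V$. Nor do we
treat the convergence of the numerical scheme in \cite{Xing}. The argument
given there appeals to the uncorrected comparison theorem and would need
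to be revisited.

\begin{thebibliography}{14}

\bibitem[Atar et~al.(2007)]{ABW}
R.~Atar, A.~Budhiraja, and R.~J. Williams.
HJB equations for certain singularly controlled diffusions.
\emph{Annals of Applied Probability}, 17:1745--1776, 2007.

\bibitem[Bayraktar and Zhang(2015)]{BZ}
E.~Bayraktar and Y.~Zhang.
Stochastic Perron's method for the probability of lifetime ruin problem under
transaction costs.
\emph{SIAM Journal on Control and Optimization}, 53:91--113, 2015.

\bibitem[Bouchard and Touzi(2011)]{BT}
B.~Bouchard and N.~Touzi.
Weak dynamic programming principle for viscosity solutions.
\emph{SIAM Journal on Control and Optimization}, 49:948--962, 2011.

\bibitem[Claisse et~al.(2016)]{CTT}
J.~Claisse, D.~Talay, and X.~Tan.
A pseudo-Markov property for controlled diffusion processes.
\emph{SIAM Journal on Control and Optimization}, 54:1017--1029, 2016.

\bibitem[Crandall et~al.(1992)]{CIL}
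M.~G. Crandall, H.~Ishii, and P.-L. Lions.
User's guide to viscosity solutions of second order partial differential
equations.
\emph{Bulletin of the American Mathematical Society}, 27:1--67, 1992.

\bibitem[Davis et~al.(1993)]{DPZ}
M.~H.~A. Davis, V.~G. Panas, and T.~Zariphopoulou.
European option pricing with transaction costs.
\emph{SIAM Journal on Control and Optimization}, 31:470--493, 1993.

\bibitem[Elliott et~al.(2005)]{Elliott}
R.~Elliott, J.~van~der Hoek, and W.~Malcolm.
Pairs trading. \emph{Quantitative Finance}, 5:271--276, 2005.

\bibitem[Gatev et~al.(2006)]{Gatev}
E.~Gatev, W.~N. Goetzmann, and K.~G. Rouwenhorst.
Pairs trading: Performance of a relative-value arbitrage rule.
\emph{Review of Financial Studies}, 19:797--827, 2006.

\bibitem[Guasoni(2006)]{Guasoni}
P.~Guasoni.
No arbitrage under transaction costs, with fractional Brownian motion and
beyond. \emph{Mathematical Finance}, 16:569--582, 2006.

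\bibitem[Kabanov and Kl\"uppelberg(2004)]{KK}
Yu.~Kabanov and C.~Kl\"uppelberg.
A geometric approach to portfolio optimization in models with transaction
costs. \emph{Finance and Stochastics}, 8:207--227, 2004.

\bibitem[Mudchanatongsuk et~al.(2008)]{Mud}
S.~Mudchanatongsuk, J.~Primbs, and W.~Wong.
Optimal pairs trading: A stochastic control approach.
\emph{American Control Conference}, 2008.

\bibitem[Ngo and Pham(2016)]{NgoPham}
M.~Ngo and H.~Pham.
Optimal switching for the pairs trading rule: A viscosity solutions approach.
\emph{Journal of Mathematical Analysis and Applications}, 441:403--425, 2016.

\bibitem[Song and Zhu(2012)]{SongZhu}
Q.~Song and C.~Zhu.
On singular control problems with state constraints and regime-switching:
A viscosity solution approach. arXiv:1208.5757, 2012.

\bibitem[Xing(2019)]{Xing}
H.~Xing.
A singular stochastic control approach for optimal pairs trading with
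proportional transaction costs. arXiv:1911.10450, 2019.

\end{thebibliography}

\section*{Appendix: Proofs of the theorems}

Replace $(p,g)$ by $e^{r(T-t)}(p,g)$. Since $A_\pm$ are linear in $p$, this
turns \eqref{prices}--\eqref{hjb} into the same problem with drift $\mu-r$ and
interest rate $0$. It multiplies $\ell_\alpha$ by $e^{r(T-t)}$, which does not
affect \eqref{ruin}. We therefore assume $r=0$.

Put $\Phi=U(g+J)$. Immediate liquidation gives $V\ge\Phi$. No trade increases
$g+A_+y$ or $g+A_-y$, so $V=\Phi$ at $t=T$. Write $Z=(t,p,x)$ for the
uncontrolled part of the state, $X(s)$ for the trajectory under a strategy, and
$X^o(s)=(Z(s),y,g)$ for the trajectory without trading. Define
\begin{equation}\label{order}
X\succeq X'\quad\mbox{if}\quad t\le t',\quad x=x',\quad
g-g'+J(p,x,\,y-y'p'/p)\ge0 .
\end{equation}
This holds when $X'$ is reached from $X$ by instantly buying $l$ units and
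selling $m$, because the last expression then equals $2D\min\{l,m\}$.
Lemma 1, which follows the first proof, records three elementary facts: $V$ is
monotone for $\succeq$, it bounds conditional payoffs, and finitely many
strategies can be pasted together.

\bigskip
{\it Proof of Theorem 1.} All balls below are small enough to have compact
closure in $\cO\cap\{t<T\}$.

(i) {\it Subsolution.} Let $V^*-\phi$ have a local maximum $0$ at $X_0$, and
suppose that $F[\phi](X_0)>0$. Add $|X-X_0|^4$ to $\phi$. By continuity there
are $c>0$ and a ball $\mathscr B$ about $X_0$ such that, for all
$X,X'\in\mathscr B$,
\begin{gather}
V(X)\le\phi(X)-|X-X_0|^4,\qquad \cL_o\phi(X)\le0,\label{sub1}\\
\phi_y(X)-A_-(X')\phi_g(X)\le-c,\qquad
\phi_y(X)-A_+(X')\phi_g(X)\ge c.\label{sub2}
\end{gather}

Let $|X-X_0|<\delta$, and take any strategy from $X$ with $E\,\Pi>-\infty$.
Let $\tau$ be the first time at which $|Z(s)-Z_0|=\delta$ or
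$L(s)+M(s)\ge\delta$. If the trade at time $\tau$ carries $L+M$ above $\delta$,
scale that trade down so that the total is exactly $\delta$. Call the resulting
processes $\hat L,\hat M$, and call the resulting state at time $\tau$ $\hat X$.
The rest of the trade leads from $\hat X$ to $X(\tau)$, so
$\hat X\succeq X(\tau)$.

The states $\hat X$ and $X^o(s)$, $s\le\tau$, are within $O(\delta)$ of $X_0$,
uniformly in the strategy. Fix $\delta$ so small that they lie in $\mathscr B$.
The states $\hat X$ and $X^o(\tau)$ differ only in $(y,g)$. By the mean value
theorem and \eqref{portfolio}, for some point $\tilde X$ between them,
\begin{align*}
\phi(\hat X)-\phi(X^o(\tau))
&=\int_{[t,\tau]}\big(\phi_y(\tilde X)-A_-(X^o(s))\phi_g(\tilde X)\big)\,d\hat L(s)\\
&\quad-\int_{[t,\tau]}\big(\phi_y(\tilde X)-A_+(X^o(s))\phi_g(\tilde X)\big)\,d\hat M(s).
\end{align*}
By \eqref{sub2} this is at most $-c(\hat L+\hat M)(\tau)$. Now either
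$(\hat L+\hat M)(\tau)=\delta$ or $|\hat X-X_0|\ge\delta$. With
$\eta=\min\{c\delta,\delta^4\}$, Lemma 1(a) and \eqref{sub1} therefore give
$$
V(X(\tau))\le V(\hat X)\le\phi(X^o(\tau))-\eta .
$$
By Lemma 1(b) and Dynkin's formula for $X^o$,
$$
E\,\Pi\le E\,\phi(X^o(\tau))-\eta\le\phi(X)-\eta .
$$
Hence $V\le\phi-\eta$ near $X_0$, which contradicts $V^*(X_0)=\phi(X_0)$.

\medskip
(ii) {\it Supersolution.} Let $V_*-\phi$ have a local minimum $0$ at $X_0$.
By Lemma 1(a), $V(Z,y,g)\ge V(Z,y+\epsilon,g-A_-\epsilon)$ for $\epsilon>0$,
and this inequality passes to $V_*$. Thus
$\phi(X_0)\ge\phi(Z_0,y_0+\epsilon,g_0-A_-\epsilon)$ for small $\epsilon$, and
so $\cL_b\phi(X_0)\le0$. Selling instead of buying gives $\cL_s\phi(X_0)\ge0$.

Suppose that $\cL_o\phi(X_0)>0$, and put $\chi=\phi-|X-X_0|^4$. Choose $\delta$
so that $\phi\le V$ and $\cL_o\chi\ge0$ within distance $3\delta$ of $X_0$.
Start from $X$ with $|X-X_0|<\delta$, and let $\tau$ be the first time at which
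$|X^o(s)-X_0|=\delta$. Let $\tau_n$ be the first time $s\ge\tau$ at which
$nx(s)\in\mathbb Z$ or $|X^o(s)-X_0|=2\delta$. On the event
$G_n=\{nx(\tau_n)\in\mathbb Z\}$, set
$$
Y_n=\Big(\frac{\lceil n\tau_n\rceil}{n},\ \frac{\lceil np(\tau_n)\rceil}{n},\
x(\tau_n),\ y,\ g-\frac Cn\Big).
$$
This state takes finitely many values. For the pair $X^o(\tau_n),Y_n$, the term
$J$ in \eqref{order} is uniformly $O(1/n)$, so $X^o(\tau_n)\succeq Y_n$ if the
constant $C$ is large enough. For large $n$ we have $|Y_n-X_0|<3\delta$, and
Lemma 1(c) gives
$$
V(X)\ge E\big[\phi(Y_n)1_{G_n}+\Phi(X^o(\tau_n))1_{G_n^c}\big].
$$
Almost surely, $x(\cdot)$ is continuous and is constant on no interval. Its
range on any interval $[\tau,\tau+\epsilon]$ thus meets $n^{-1}\mathbb Z$ for
all large $n$. Hence $G_n$ occurs for all large $n$, and $Y_n\to X^o(\tau)$.
By bounded convergence and Dynkin's formula,
$$
V(X)\ge E\,\phi(X^o(\tau))=E\,\chi(X^o(\tau))+\delta^4\ge\chi(X)+\delta^4 .
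$$
This contradicts $V_*(X_0)=\chi(X_0)$. $\hfill\Box$

\bigskip
{\it Lemma 1}. Let $\tau$ be a stopping time with values in $[t,T]$.

(a) If $X\succeq X'$, then $V(X)\ge V(X')$.

(b) If a strategy has $E\,\Pi>-\infty$, then
$E[\Pi\,|\,\mathcal F_\tau]\le V(X(\tau))$ almost surely.

(c) Suppose that $\Phi(X^o(\tau))$ is bounded. Let $G\in\mathcal F_\tau$, and
let $Y$ be an $\mathcal F_\tau$-measurable state on $G$ that takes finitely
many values and satisfies $X^o(\tau)\succeq Y$. Then
$V(X)\ge E[V(Y)1_G+\Phi(X^o(\tau))1_{G^c}]$.

\medskip
{\it Proof}. (a) Drive the markets started from $X$ and $X'$ by the same
Brownian increments. After equal elapsed times their spreads agree, and their
values of $A_\pm$ differ by the constant factor $p/p'$. Given a strategy from
$X'$, imitate it from $X$ as follows. Move at once to the position $y'p'/p$,
which by \eqref{order} leaves at least $g'$ in the bank. Then copy every trade,
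multiplied by $p'/p$, and liquidate when time $T-t'$ has elapsed. These later
cash flows are the same in both markets, so the terminal wealth is at least
that of the given strategy.

(b) By the strong Markov property, the increments of $(B,W)$ after $\tau$ form
a copy of $(B,W)$ independent of $\mathcal F_\tau$. Fix the path up to $\tau$.
Then $(L-L(\tau),M-M(\tau))$, as a functional of those increments, is a strategy
from $X(\tau)$. By Fubini's theorem its expected payoff is
$E[\Pi\,|\,\mathcal F_\tau]$, and by definition this is at most $V(X(\tau))$.

(c) For each value $Y^k$ of $Y$, take a number $v_k<V(Y^k)$ and a strategy from
$Y^k$ with expected payoff above $v_k$. Do not trade before $\tau$. On $G^c$,
liquidate at $\tau$. On $\{Y=Y^k\}$, imitate the $k$th strategy as in (a), using
the increments after $\tau$. By independence, the conditional payoff on that
event is at least $v_k$. Take expectations and let $v_k\uparrow V(Y^k)$.
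$\hfill\Box$

\bigskip
{\it Proof of Theorem 2.} Condition \eqref{ruin} is clearly necessary.
Assume it, and suppose that $u>v$ at some point $\bar X$. We use the coordinates
$(t,z,y,g)$ with $z=(\log p,x)$. Each of the operators $\cL_b$, $-\cL_s$ and
$\cL_o$ then has the form
\begin{equation}\label{form}
\beta(X)\cdot\nabla+{\rm tr}(\Sigma\nabla^2),
\end{equation}
with $\beta$ smooth and $\Sigma$ constant and positive semidefinite.

(i) {\it Localization.} The function $\psi_0=e^{\Lambda(T-t)}(1+|z|^2)$
satisfies $\cL_o\psi_0<0$ if $\Lambda$ is large. Choose $\epsilon,\eta>0$ with
$(u-v-\epsilon\psi_0)(\bar X)>\eta$. Since $u-v$ is bounded above, there is $R$
such that $u-v-\epsilon\psi_0\le\eta$ for $|z|\ge R$. By \eqref{ruin}, there is
$N$ such that the same bound holds when $|z|\le R$ and $\ell_{1/2}\le-N$.
It also holds at $t=T$.

On the set $\mathcal D=\{|z|\le R,\ \ell_{1/2}\ge-N\}$, which contains
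$\bar X$, we have
$$
g+Sy+N\ge\tfrac12D|y|,\qquad \cL_o(g+Sy+N)=y\,\cL_oS .
$$
There $D$ is bounded away from zero and $\cL_oS$ is bounded. Hence, for large
$\Gamma$, the function $\psi_1=e^{\Gamma(T-t)}(g+Sy+N)$ satisfies
$$
\psi_1\ge0,\qquad \cL_o\psi_1\le0,\qquad
\cL_b\psi_1=-\cL_s\psi_1=-e^{\Gamma(T-t)}D<0
$$
on $\mathcal D$, and its sublevel sets in $\mathcal D$ are compact. Put
$\psi=\epsilon\psi_0+\epsilon'\psi_1$. For small $\epsilon'>0$, the function
$u-v-\psi$ attains a maximum greater than $\eta$ on $\mathcal D$, at a point
$X_0$. At this point $t<T$, $|z|<R$ and $\ell_{1/2}>-N$, so it is a local
maximum in $\cO$.

(ii) {\it Doubling of variables.} Put $w=v+\psi+|X-X_0|^4$. On a small closed
ball about $X_0$, the function $u-w$ has a strict maximum at $X_0$. On that ball
each of the three operators, applied to $w$, is at most some $-c<0$ in the
viscosity sense. Let $(X_n,Y_n)$ maximize $u(X)-w(Y)-\frac n2|X-Y|^2$ there, and
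put $\xi_n=n(X_n-Y_n)$.

We use two general facts about semicontinuous functions
\citep[Lemma 3.1 and Theorem 3.2]{CIL}. First, $X_n,Y_n\to X_0$ and
$n|X_n-Y_n|^2\to0$. Second, for large $n$ there are symmetric matrices
$H_n\le H_n'$ such that $(\xi_n,H_n)$ lies in the closed second-order superjet
of $u$ at $X_n$, and $(\xi_n,H_n')$ lies in the closed subjet of $w$ at $Y_n$.
Since $u$ is a subsolution, one of the three operators \eqref{form} satisfies
$$
\beta(X_n)\cdot\xi_n+{\rm tr}(\Sigma H_n)\ge0,\qquad\mbox{while}\qquad
\beta(Y_n)\cdot\xi_n+{\rm tr}(\Sigma H_n')\le-c .
$$
Subtracting gives $c\le Cn|X_n-Y_n|^2\to0$, a contradiction. $\hfill\Box$

\bigskip
{\it Proof of Theorem 3.} Subtract a constant from $U$, $V$ and $w$ so that
$U\le0$. Then $\Phi\le V\le0$, the function $\Phi$ is continuous, and
$U(-\infty)=-\infty$.

(i) {\it Behavior at large negative wealth and at $t=T$.} We use the fact that
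trading cannot pay while prices stay nearly constant, an idea found in
\cite{Guasoni}. Fix $0<\alpha<1$, and evaluate $S$ and $D$ at the initial state.
Let $\pi_\alpha(Z)$ be the probability that both numbers $S\pm\alpha D$ stay
strictly between $A_+$ and $A_-$ throughout $[t,T]$. On that event no trade,
including the final liquidation, increases $g+(S\pm\alpha D)y$. The terminal
wealth is then at most $\ell_\alpha(X)$, and so
$$
V\le\pi_\alpha\,U(\ell_\alpha).
$$
By Girsanov's theorem, the law of $(\log p,x)$ is equivalent to that of a
nondegenerate Brownian motion, so $\pi_\alpha>0$. Paths depend continuously on
their starting point, so $\pi_\alpha$ is lower semicontinuous by Fatou's lemma.
Taking $\alpha=1/2$, we obtain
\begin{equation}\label{coercive}
V\to-\infty\ \mbox{ as }\ \ell_{1/2}\to-\infty,\quad
\mbox{uniformly for $Z$ in compact sets.}
\end{equation}
At $t=T$ we have $\pi_\alpha=1$, and hence
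$\Phi\le V_*\le V^*\le U(\ell_\alpha)$. Letting $\alpha\to1$ shows that $V$ is
continuous at these points.

(ii) {\it Continuity at a point $X_0$ with $t_0<T$.} Let ${\bf e}$ be the unit
vector in the direction of $g$. Fix $\epsilon>0$ and sequences $X_n\to X_0$ and
$X_n'\to X_0+\epsilon{\bf e}$. For a small $\delta>0$, consider only those $n$
for which both terms are within $\delta$ of their limits.

Start from $X_n$. Let $\tau_n$ be the first time $s$ at which either
$|Z(s)-Z_0|=\delta$, or $s\ge t_n'$ and $x(s)=x_n'$. Let $G_n$ be the event that
the second alternative holds at $\tau_n$. The spread started from $x_0$ visits
both sides of $x_0$ at arbitrarily small positive times. Continuous dependence
on the starting point therefore gives $P(G_n)\to1$.

We claim that, if $\delta$ is small, every strategy from $X_n$ satisfies
\begin{equation}\label{claim}
V(X(\tau_n))\le V(X_n')\quad\mbox{on }G_n .
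\end{equation}
Put $k=L(\tau_n)+M(\tau_n)$. All trades up to $\tau_n$ take place at prices
within $O(\delta)$ of those at $X_0$, so
$$
\ell_{1/2}(X(\tau_n))\le\ell_0(X(\tau_n))
\le\ell_0(X_0)-D(X_0)k+C\delta(1+k).
$$
By \eqref{coercive} there is $K$, independent of $n$ and of small $\delta$,
such that $k>K$ implies $V(X(\tau_n))\le\Phi(X_n')\le V(X_n')$.

Now let $k\le K$, and let $\tilde X$ be the state reached from $X_0$ by making
the same purchases and sales instantly. For the pair
$X_0+\epsilon{\bf e},\tilde X$, the last expression in \eqref{order} is at least
$\epsilon$. For the pair $X_n',X(\tau_n)$, it differs from this by at most
$C_K\delta$. If $C_K\delta\le\epsilon$, then $X_n'\succeq X(\tau_n)$ on $G_n$,
and Lemma 1(a) completes the proof of \eqref{claim}.

Lemma 1(b), \eqref{claim} and $V\le0$ give $V(X_n)\le P(G_n)V(X_n')$. The
sequences were arbitrary, so $V^*(X_0)\le V_*(X_0+\epsilon{\bf e})$. Finally,
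$\Pi$ is concave in $(g,L,M)$, so $V$ is concave in $g$. Therefore
$$
V(X+\epsilon{\bf e})-V(X)\le\epsilon\big(V(X)-V(X-{\bf e})\big)
\le\epsilon\,|\Phi(X-{\bf e})| .
$$
Letting $\epsilon\to0$ gives $V^*(X_0)\le V_*(X_0)$.

(iii) {\it Uniqueness.} Let $|w-V|\le C$ and $0<\lambda<1$. By Theorem 1 and
the homogeneity of \eqref{hjb}, both $\lambda V$ and $V/\lambda$ are solutions.
Moreover,
$$
w^*-\lambda V\le C+(1-\lambda)V,\qquad
V/\lambda-w_*\le C+(1/\lambda-1)V .
$$
Both left-hand sides are thus bounded above, and they satisfy \eqref{ruin} by
\eqref{coercive}. They are nonpositive at $t=T$ because $\Phi\le0$. Theorem 2
gives $V/\lambda\le w_*\le w^*\le\lambda V$, and letting $\lambda\to1$ gives
$w=V$. $\hfill\Box$

\end{document}
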